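\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bfseries Softmax Attention at Every Depth\\[4pt]
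\Large\mdseries\itshape Linear on Gaussians, Universal Everywhere Else}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an infinite Gaussian prompt, softmax attention acts like linear attention. On some Gaussian mixtures it is known to do more. We determine exactly how much more, for all sub-Gaussian prompts and at every depth. Consider networks of arbitrary width made only of softmax heads and residual connections. We prove that a continuous in-context map is a limit of such networks of depth $\ell\ge2$ if and only if it agrees on Gaussian prompts with a linear-attention network of depth $\ell$. Nothing is required on any other prompt. Thus two layers without MLPs are universal away from Gaussians, and the best error of softmax attention on a compact class of prompts equals that of linear attention on the Gaussian members of the class. For in-context denoising with a nonparametric signal law, this gives the minimax excess risk of each depth $\ell\geq 2$ in closed form. For nondegenerate Gaussian mixtures with unknown weights, means and covariances, two layers with polylogarithmically many heads reach the parametric rate on finite prompts, whereas one layer fails with any number of heads.

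\medskip\noindent\textbf{Keywords}\enspace softmax attention $\cdot$ large-prompt limit $\cdot$ depth hierarchy $\cdot$ Gaussian mixtures $\cdot$ denoising $\cdot$ in-context learning
\end{abstract}

\section{Introduction}

Much of what is known about softmax attention has been proved for linear attention, or for data on which the two cannot be told apart. It is therefore hard to say which conclusions belong to the softmax and which belong to the simplification. A basic form of this question concerns expressivity. At a given depth, which in-context predictors can softmax heads approximate, and which of them are out of reach for linear heads?

The large-prompt regime makes the question precise. A long prompt of independent tokens is replaced by its law $\mu$, and a network becomes a map $F[\mu](z)$ of the prompt and a query $z$. If $\mu$ is Gaussian, every head is affine in the query \citep{castin2025,boursier2026}. \citet{gabet2026} showed that on a Gaussian mixture with shared covariance, a head is instead a linear map plus a nonlinear gate. They used the gate to denoise optimally in context, for two clusters with means of equal norm and a known isotropic covariance. For unequal norms, the posterior weights contain offsets that a dot-product head does not produce.

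We show that a splitting into a linear part and a gated part describes softmax networks completely. The linear part is fixed by what the network does on Gaussian prompts, and it is limited by depth. The gated part vanishes on Gaussian prompts, and from depth two onward it can be any continuous map that does so.

\paragraph{Contributions.} We prove one structural theorem and draw its statistical consequences.
\begin{itemize}
\item \textbf{What softmax attention computes.}
For every $\ell\ge2$, the closure of depth-$\ell$ softmax networks is
\[
\{\text{depth-$\ell$ linear attention}\}\ +\ \{\text{continuous maps that vanish on Gaussian prompts}\}
\]
(Theorem~\ref{thm:closure}, which also gives the closure at depth one). The first space is finite-dimensional and explicit (Proposition~\ref{prop:linear}). The depth hierarchy is strict even at unbounded width.
\item \textbf{Gaussian prompts set the error.}
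For every continuous target, the best worst-case error at depth $\ell\ge2$ equals the best error of linear attention on the Gaussian prompts alone. The same holds on average over any task distribution (Theorem~\ref{thm:transfer}). In particular, two layers approach the Bayes risk whenever Gaussian prompts have probability zero.
\item \textbf{The exact value of depth for denoising.}
One layer cannot denoise even two translated mixtures (Proposition~\ref{prop:one}). At each depth $\ell\ge2$ we compute the minimax excess risk over a nonparametric class of signals. It decays doubly exponentially in $\ell$, and it is zero when the within-cluster variance is known (Theorem~\ref{thm:minimax}). On nondegenerate $M$-component mixtures, two layers with $\operatorname{polylog}(L)$ heads achieve squared error $O(1/L)$ on bounded queries from $L$ tokens (Theorem~\ref{thm:efficient}).
\end{itemize}
These are results on representation. We do not analyze training.

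\paragraph{Related work.}
Attention was formulated on measures by \citet{vuckovic2020} and \citet{sander2022}. The closest universality theorem is that of \citet{furuya2025}, for deep Transformers with MLPs and compactly supported tokens. We borrow their observation that one layer of heads separates measures, and their use of the Stone--Weierstrass theorem. Their products are computed by MLPs, while ours must come from attention itself. At a fixed sequence length, universality is known with MLPs \citep{yun2020,kajitsuka2024,defeo2026}, and for attention combined with linear maps that act across positions \citep{hu2025}.

On the negative side, \citet{barnfield2026} use Gaussian prompts to show that one softmax layer is not Bayes optimal for a regression problem. Counting polynomial degrees gives depth lower bounds for linear attention \citep{gatmiry2024}, and Newton iterations give doubly exponential convergence in depth \citep{fu2024}. Proposition~\ref{prop:linear} is a count of this kind. The new point is that this obstruction is the only one. In-context denoising has been studied with clean prompts \citep{smart2025} and with noisy ones \citep{rosu2025,smart2026,gabet2026}. The recovery guarantee of \citet{smart2026} concerns RBF attention at infinite depth and is verified for Gaussian signals.

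Two classical ideas enter our construction: generating monomials by differentiating in an inner weight \citep{leshno1993,mhaskar1996}, and testing an activation against kernels whose moments all vanish \citep{sonoda2017}. The difficulty here is that the activation is supplied by the prompt, so it changes from one input to the next.

\section{Deep Attention on Measures}
\label{sec:setup}

\paragraph{Prompts.}
For $\sigma\ge1$, let $\cP_\sigma$ be the set of probability measures on $\R^d$ with $\int e^{\|x\|^2/\sigma^2}\dd\mu(x)\le2$. It is compact and metrizable for weak convergence. Every sub-Gaussian law, including every empirical measure, lies in some $\cP_\sigma$. We write $m$ and $\Sigma$ for the mean and covariance of $\mu$, and
\[
\Lambda_\mu(t)=\log\int e^{t^\top x}\dd\mu(x),\qquad
\Lambda^\circ_\mu(t)=\Lambda_\mu(t)-m^\top t-\tfrac12t^\top\Sigma t .
\]
The set $\cG$ of Gaussian laws includes the degenerate ones, such as point masses. Throughout, $C$ denotes a constant that may change from line to line.

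\paragraph{Networks.}
As in \citet{gabet2026}, a head is the operator
\[
T_{U,V}[\mu](z)=\frac{\int e^{x^\top Uz}\,Vx\,\dd\mu(x)}{\int e^{x^\top Uz}\,\dd\mu(x)}=V\nabla\Lambda_\mu(Uz).
\]
A network of depth $\ell$ embeds tokens in $\R^D$ by an affine map $h_0[\mu](z)=W_{\rm in}z+b_{\rm in}$, applies the residual layers
\[
h_j[\mu](z)=h_{j-1}[\mu](z)+\sum_{i=1}^H T_{U_{j,i},V_{j,i}}\big[h_{j-1}[\mu]_\#\mu\big]\big(h_{j-1}[\mu](z)\big),\qquad 1\le j\le\ell,
\]
and outputs $F[\mu](z)=W_{\rm out}h_\ell[\mu](z)$. Here $\#$ denotes the push-forward. There are no MLPs, normalization layers or positional encodings. On the empirical measure $\widehat\mu_L$ of $L$ tokens, this is ordinary self-attention.

Let $\cS_\ell$ be the set of scalar outputs of depth-$\ell$ networks, over all $D$, $H$ and weights. We use the same notation for vector outputs, coordinate by coordinate. Finitely many networks can run in disjoint coordinates, and a head can write to a fresh coordinate. Hence $\cS_0$ is the space of affine functions of $z$, and $\cS_{\ell+1}$ is spanned by $\cS_\ell$ and the maps
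\[
\Att(q,k,v)[\mu](z)=\frac{\int e^{\langle q[\mu](z),\,k[\mu](x)\rangle}\,v[\mu](x)\,\dd\mu(x)}{\int e^{\langle q[\mu](z),\,k[\mu](x)\rangle}\,\dd\mu(x)},
\]
where $q,k\in\cS_\ell$ are vector-valued and $v\in\cS_\ell$ is scalar. These integrals are finite by Lemma~\ref{lem:regular}.

\paragraph{The linear twin.}
Expanding a head to first order in its scores gives linear attention in centered form,
\[
\Lin(q,k,v)[\mu](z)=\int v[\mu]\,\dd\mu+\big\langle q[\mu](z),\Cov_\mu(k[\mu],v[\mu])\big\rangle .
\]
The \emph{linear twin} of a network has the same weights, with every $\Att$ replaced by $\Lin$. Let $\cL_\ell$ be the space of outputs of depth-$\ell$ twins.

\begin{proposition}[Linear attention]
\label{prop:linear}
A softmax network and its linear twin agree on every Gaussian prompt, at every query. With $N_\ell=(3^\ell-1)/2$,
\[
\cL_\ell=\big\{a(\Sigma)^\top z+b(\Sigma)^\top m+a_0(\Sigma)\ :\ \deg a,\ \deg a_0\le N_\ell,\quad \deg b\le N_\ell-1\big\},
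\]
where $a$, $b$ and $a_0$ are polynomials in the entries of $\Sigma$.
\end{proposition}

\section{What Softmax Adds to Linear Attention}
\label{sec:closure}

We now describe the limits of softmax networks on a compact class of prompts $\cK\subset\cP_\sigma$. Let $\cC(\cK)$ be the Banach space of continuous maps $F$ on $\cK\times\R^d$ such that $e^{-\|z\|}F[\mu](z)$ vanishes at infinity, with norm
\[
\|F\|=\sup_{\mu\in\cK,\ z\in\R^d}e^{-\|z\|}\,|F[\mu](z)| .
\]
It contains $\cS_\ell$ and $\cL_\ell$. Convergence in this norm implies uniform convergence on bounded sets of queries and convergence in $L^2(\mu)$, both uniformly in $\mu\in\cK$.

\subsection{The closure at each depth}

Let $\cI(\cK)$ be the space of all $F\in\cC(\cK)$ such that $F[\mu]\equiv0$ for every $\mu\in\cK\cap\cG$. Let $\cI_1(\cK)\subset\cI(\cK)$ be the closed span of the products $\varphi(z)\Lambda_\mu^\circ(t)$, with $t\in\R^d$ and $\varphi\in C_c(\R^d)$.

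\begin{theorem}[Closure of softmax attention]
\label{thm:closure}
For every compact $\cK\subset\cP_\sigma$, the closures in $\cC(\cK)$ are
\[
\overline{\cS_1}=\cL_1+\cI_1(\cK)
\qquad\text{and}\qquad
\overline{\cS_\ell}=\cL_\ell+\cI(\cK)\quad\text{for every }\ell\ge2 .
\]
In particular, if $\cK$ contains no Gaussian law, two layers approximate every map in $\cC(\cK)$.
\end{theorem}

One layer can be nonlinear in the query, but it depends affinely on $\Lambda_\mu$. The second layer removes every restriction outside $\cG$. Each further layer enlarges the closure only by raising the degree available on Gaussian prompts. For $\cK=\cP_\sigma$, the Gaussian members cover an open set of pairs $(m,\Sigma)$, so the sums are direct and the closures increase strictly with $\ell$.

\subsection{Gates that close only on Gaussians}

For a unit vector $\theta$, put $\lambda_{\mu,\theta}(s)=\Lambda_\mu(s\theta)$. A head with key and value $\theta^\top x$ and scalar query $y$ outputs $\lambda'_{\mu,\theta}(y)$. It is a neuron whose activation function depends on the prompt. Finite differences of such neurons give the monomials
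\[
\lambda^{(r+1)}_{\mu,\theta}(s)\,y^r .
\]
The coefficient depends on the degree and on the prompt, and it can vanish or change sign. Fixed weights cannot simply divide it out. We average over the bias $s$ so that \emph{all degrees receive the same coefficient}. Define the real Schwartz functions
\[
\psi_r(s)=\int_\R(-i\omega)^{-r}\,e^{-\omega^2-\omega^{-2}}\,e^{i\omega s}\,\dd\omega,\qquad r\ge0,
\]
which satisfy $\psi_{r+1}'=-\psi_r$. For $t\in\R$, integration by parts shows that
\begin{equation}
\label{eq:gate}
c_{\theta,t}(\mu)=\int_\R\lambda^{(r+1)}_{\mu,\theta}(t+s)\,\psi_r(s)\,\dd s
\end{equation}
does not depend on $r$. We call $c_{\theta,t}$ a \emph{gate}.

\begin{proposition}[Gated polynomials]
\label{prop:gate}
Fix $\sigma\ge1$.
\begin{enumerate}
\item[(i)] Each gate is continuous on $\cP_\sigma$. A law $\mu\in\cP_\sigma$ is Gaussian if and only if all gates vanish at $\mu$.
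\item[(ii)] Let $c=c_{\theta,t}$, $r\ge0$ and $\eps\in(0,1)$. There is a continuous $\widetilde c$, with $|\widetilde c-c|\le\eps$ on $\cP_\sigma$, such that the following holds. For all $q_1,\dots,q_n\in\cS_\ell$ and every polynomial $P$ of degree at most $r$, the map $\widetilde c\,P(q)$ is a limit in $\cC(\cP_\sigma)$ of linear combinations of at most
\[
C\,(r+1)^{n+1}\big(r+2+\log(1/\eps)\big)^8
\]
heads $\lambda'_{\mu,\theta}(y)$, each with a query $y$ affine in $q$. Here $C$ depends only on $\sigma$ and $t$. In particular, $c\,P(q)\in\overline{\cS_{\ell+1}}$.
\end{enumerate}
\end{proposition}

A second layer can therefore multiply any polynomial in the first-layer features by any gate. Part (i) rests on the elementary sub-Gaussian case of a theorem of \citet{marcinkiewicz1939}: only Gaussian laws have a polynomial cumulant generating function.

\subsection{Gaussian prompts set the error}

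Theorem~\ref{thm:closure} reduces approximation by softmax networks to a finite-dimensional convex problem.

\begin{theorem}[Reduction to linear attention on Gaussians]
\label{thm:transfer}
Let $\ell\ge2$.
\begin{enumerate}
\item[(i)] For every compact $\cK\subset\cP_\sigma$ and every target $F^\star\in\cC(\cK)$, with the convention $\sup\emptyset=0$,
\[
\inf_{F\in\cS_\ell}\ \sup_{\mu\in\cK}\|F[\mu]-F^\star[\mu]\|^2_{L^2(\mu)}
=\inf_{G\in\cL_\ell}\ \sup_{\mu\in\cK\cap\cG}\|G[\mu]-F^\star[\mu]\|^2_{L^2(\mu)} .
\]
\item[(ii)] Let $(\mu,Z,Y)$ be a random prompt in $\cP_\sigma$, query and response, with $\E e^{2\|Z\|}<\infty$ and $\E\|Y\|^2<\infty$. Let $Y^\star=\E[Y\mid\mu,Z]$. Then
\[
\inf_{F\in\cS_\ell}\E\|F[\mu](Z)-Y^\star\|^2
=\inf_{G\in\cL_\ell}\E\big[\mathbf 1_{\mu\in\cG}\,\|G[\mu](Z)-Y^\star\|^2\big].
\]
\end{enumerate}
\end{theorem}

As an example, take tokens $(X,Y)$ with $Y\in\{-1,1\}$ and the query $(X,0)$. A prompt in which both labels occur is never Gaussian. For any distribution over such tasks in $\cP_\sigma$, two layers therefore approximate the regression function in $L^2$, and their sign approaches the Bayes error. This covers linear and quadratic discriminant analysis with all parameters inferred in context.

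\section{Denoising: The Exact Value of Depth}
\label{sec:denoising}

Let $X\sim\nu$, and let $Z$ be $X$ plus independent noise $\cN(0,\xi^2I_d)$, with $\xi>0$ fixed. The prompt is the noisy law $\mu_\nu=\nu*\cN(0,\xi^2I_d)$, and the Bayes denoiser is $f^\star_\nu(z)=\E[X\mid Z=z]$. The excess squared-error risks of a network are
\[
\cE(F,\nu)=\E\|F[\mu_\nu](Z)-f^\star_\nu(Z)\|^2,\qquad
\cE_L(F,\nu)=\E\|F[\widehat\mu_L](Z)-f^\star_\nu(Z)\|^2,
\]
where $\widehat\mu_L$ consists of $L$ independent draws from $\mu_\nu$, independent of $(X,Z)$. The same weights must serve every $\nu$.

\subsection{One layer is not enough}

At depth one, the equal-norm assumption of \citet{gabet2026} cannot be dropped, whatever the number of heads.

\begin{proposition}[Two tasks defeat one layer]
\label{prop:one}
Let $\nu=\pi_1\cN(m_1,\gamma^2I_d)+\pi_2\cN(m_2,\gamma^2I_d)$ with $\pi_1,\pi_2>0$ and $m_1\ne m_2$. Let $\nu'$ be its translate by $m_1-m_2$. Then
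$\inf_{F\in\cS_1}\{\cE(F,\nu)+\cE(F,\nu')\}>0$.
\end{proposition}

\subsection{The minimax excess risk at each depth}

Fix $0\le\gamma_-\le\gamma_+$ and $R\ge0$. Let $\cV$ be the set of all laws $\nu$ such that
\begin{equation}
\label{eq:class}
\tfrac12\gamma_-^2\|t\|^2-R\|t\|\ \le\ \Lambda_\nu(t)\ \le\ \tfrac12\gamma_+^2\|t\|^2+R\|t\|\qquad\text{for all }t\in\R^d .
\end{equation}
It contains every mixture, finite or not, of Gaussians with means in the ball of radius $R$ and covariances between $\gamma_-^2I_d$ and $\gamma_+^2I_d$. Put $s_\pm=(\gamma_\pm^2+\xi^2)^{1/2}$.

\begin{theorem}[Exact minimax excess risk]
\label{thm:minimax}
Let $\cV_0\subset\cV$ be any set of centered laws whose closure contains $\cN(0,\gamma^2I_d)$ for all $\gamma\in[\gamma_-,\gamma_+]$. For every $\ell\ge2$,
\begin{equation}
\label{eq:minimax}
\inf_{F\in\cS_\ell}\ \sup_{\nu\in\cV_0}\cE(F,\nu)
= d\,\xi^4\Big(\frac1{s_-}-\frac1{s_+}\Big)^2\Big(\frac{s_+-s_-}{s_++s_-}\Big)^{3^\ell-1}.
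\end{equation}
Over all of $\cV$, without centering, the minimax value lies between \eqref{eq:minimax} and the same expression with exponent $3^\ell-3$. Both statements remain true when $\sup_\nu\cE(F,\nu)$ is replaced by $\lim_{L\to\infty}\sup_\nu\cE_L(F,\nu)$.
\end{theorem}

\paragraph{Known and unknown variance.}
If $\gamma_-=\gamma_+=\gamma$, the value is zero. Two layers then approach the Bayes denoiser uniformly over all mixtures of $\cN(m,\gamma^2I_d)$ with $\|m\|\le R$, whatever the number of components and their norms. If $\gamma_-<\gamma_+$, no finite depth does so, and excess risk $\eps$ takes exactly $\log_3\log(1/\eps)+O(1)$ layers. The value does not depend on $R$. It is the same for all centered laws in $\cV$ as for the mixtures $\frac12\cN(m,\gamma^2I_d)+\frac12\cN(-m,\gamma^2I_d)$ with $0<\|m\|\le R$ and $\gamma\in[\gamma_-,\gamma_+]$.

In the finite-prompt statement, the weights are fixed before $L$ grows. The lower bound does not address networks tuned to one prompt length.

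\subsection{Few heads suffice on nondegenerate mixtures}

Theorem~\ref{thm:closure} gives no bound on width. For finite mixtures, the head count of Proposition~\ref{prop:gate} supplies one. Fix $M\ge2$. Let $\Theta$ be a compact set of parameters $\tau=(\pi_k,m_k,\Gamma_k)_{k\le M}$ such that $\pi_k>0$, $\Gamma_k\succeq0$, and the pairs $(m_k,\Gamma_k)$ are distinct. Write $\mu_\tau$ and $f_\tau^\star$ for the noisy law and Bayes denoiser of $\sum_k\pi_k\cN(m_k,\Gamma_k)$.

\begin{theorem}[Polylogarithmic size and parametric rate]
\label{thm:efficient}
For every $B>0$ there is $C=C(\Theta,\xi,B)$ with the following property. For each $\eps\in(0,1/3)$, some two-layer network $F$ with embedding dimension at most $C$ and at most $C\log^C(1/\eps)$ heads satisfies
\[
\sup_{\tau\in\Theta}\ \sup_{\|z\|\le B}\|F[\mu_\tau](z)-f^\star_\tau(z)\|\le\eps .
\]
Moreover, for every $\tau\in\Theta$ and every $L\ge1$, there is an event $\Omega$ of probability at least $1-C/L$ such that
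\[
\E\Big[\mathbf 1_\Omega\sup_{\|z\|\le B}\|F[\widehat\mu_L](z)-f^\star_\tau(z)\|^2\Big]\le2\eps^2+\frac CL .
\]
\end{theorem}

The choice $\eps=L^{-1/2}$ gives the parametric order with $\operatorname{polylog}(L)$ heads. The construction uses finite differences, so its value matrices are large. They do not amplify sampling noise on $\Omega$, because Proposition~\ref{prop:gate} applies to the empirical prompt itself. The constant $C$, including the exponent, depends on $M$ and $d$ through $\Theta$.

\section{Conclusion}

At unbounded width and depth at least two, softmax attention has one limitation among continuous in-context maps: it must behave like linear attention on Gaussian prompts. Results on Gaussian prompts thus identify the exact approximation error over much larger classes, while hiding everything else that the same networks can represent. Three questions remain open: the least width as the dimension grows, the cost of bounding the weights, and whether gradient-based training finds the gated part.

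\clearpage
\appendix
\part*{Appendix}

\paragraph{Guide to the proofs.}
Each result of the main text is proved in the subsection listed below.

\medskip
\noindent\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Result}&\textbf{Proof}\\
\midrule
Proposition~\ref{prop:linear}&Appendix~\ref{app:linear}\\
Theorem~\ref{thm:closure}&Appendix~\ref{app:closure}, using Propositions~\ref{prop:linear} and~\ref{prop:gate}\\
Proposition~\ref{prop:gate}&Appendix~\ref{app:gate}, using the estimates of Appendix~\ref{app:estimates}\\
Theorem~\ref{thm:transfer}&Appendix~\ref{app:transfer}\\
Proposition~\ref{prop:one}&Appendix~\ref{app:one}\\
Theorem~\ref{thm:minimax}&Appendices~\ref{app:minimax} and~\ref{app:finite}\\
Theorem~\ref{thm:efficient}&Appendix~\ref{app:efficient}\\
\bottomrule
\end{tabular}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Tilted prompts and regularity (preparation for all proofs)}

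By Jensen's inequality, $\int\|x\|\dd\mu\le\sigma$ on $\cP_\sigma$. We often use the following consequence of uniform integrability. Let $\mu_n\to\mu$ in $\cP_\sigma$, and let continuous functions $\varphi_n$ converge locally uniformly to $\varphi$, with $|\varphi_n(x)|\le Ce^{C\|x\|}$. Then
\begin{equation}
\label{eq:ui}
\int\varphi_n\,\dd\mu_n\longrightarrow\int\varphi\,\dd\mu .
\end{equation}

\begin{lemma}[Tilting]
\label{lem:tilt}
If $\mu\in\cP_\sigma$ and $|g(x)|\le a(1+\|x\|)$, then the probability measure $\mu^g\propto e^g\mu$ belongs to $\cP_{3\sigma(1+a\sigma)}$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\int e^g\dd\mu\ge e^{-a(1+\sigma)}$. Since $a\|x\|\le a^2\sigma^2/2+\|x\|^2/(2\sigma^2)$ and $\sigma\ge1$,
\[
\int e^{\|x\|^2/(2\sigma^2)}\dd\mu^g\le2\exp\big(a+a^2\sigma^2/2+a(1+\sigma)\big)\le e^{2(1+a\sigma)^2}.
\]
Raise the integrand to the power $2/(9(1+a\sigma)^2)\le1$. By Jensen's inequality, the resulting integral is at most $e^{4/9}<2$.
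\end{proof}

\begin{lemma}[Regularity]
\label{lem:regular}
For each $F\in\cS_\ell$ there are constants $C,p$ such that, for every $\sigma\ge1$, the map $F$ is continuous on $\cP_\sigma\times\R^d$ and satisfies $|F[\mu](z)|\le C\sigma^p(1+\|z\|)$ there.
\end{lemma}

\begin{proof}
This is clear for $\ell=0$. Suppose it holds for $q,k,v$. The score in $\Att(q,k,v)$ is bounded in absolute value by $a(1+\|x\|)$, with $a=C\sigma^{2p}(1+\|z\|)$. By Lemma~\ref{lem:tilt}, the tilted law has first moment at most $3\sigma(1+a\sigma)$. Hence $|\Att(q,k,v)|\le C\sigma^{3p+2}(1+\|z\|)$. The numerator and the positive denominator are continuous by \eqref{eq:ui}.
\end{proof}

\subsection{The linear twin (proof of Proposition~\ref{prop:linear})}
\label{app:linear}

\begin{proof}
Fix a Gaussian $\mu$, and suppose that $k[\mu]$ and $v[\mu]$ are affine. They are then jointly Gaussian under $\mu$, and tilting by $e^{\langle u,k\rangle}$ shifts the mean of $v$ by $\langle u,\Cov_\mu(k,v)\rangle$. So $\Att(q,k,v)[\mu]=\Lin(q,k,v)[\mu]$, which is affine when $q[\mu]$ is. The first claim follows by induction on the layers.

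Let $\mathcal Q_N$ be the space in the statement with $N$ in place of $N_\ell$, where $b=0$ if $N=0$. We have $\cL_0=\mathcal Q_0$ and $N_{\ell+1}=3N_\ell+1$. It suffices to show that one linear layer turns $\mathcal Q_N$ into $\mathcal Q_{3N+1}$.

Take scalar $q,k,v\in\mathcal Q_N$, and let $a_k,a_v$ be the coefficients of $z$ in $k,v$. The mean of $v$ is obtained by substituting $m$ for $z$, so it lies in $\mathcal Q_{3N+1}$. The covariance $a_k^\top\Sigma a_v$ has degree at most $2N+1$, so its product with $q$ also lies in $\mathcal Q_{3N+1}$. Vector-valued $q,k$ give sums of such products.

Conversely, $\mathcal Q_{3N+1}$ is spanned by the products $y\,p(\Sigma)$ with $p$ a monomial, where either $y\in\{1,z_i\}$ and $\deg p\le3N+1$, or $y=m_i$ and $\deg p\le3N$. If $p$ is constant, use $1,z_i\in\mathcal Q_N$ and $m_i=\Lin(0,0,z_i)$. Otherwise write $p=p_1p_2p_3\Sigma_{jj'}$ with each $p_i$ of degree at most $N$, and with $\deg p_1\le N-1$ when $y=m_i$. Then $q=yp_1$, $k=p_2z_j$ and $v=p_3z_{j'}$ belong to $\mathcal Q_N$, and $yp=\Lin(q,k,v)-\Lin(0,k,v)$.
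\end{proof}

\section{Proofs for Section~\ref{sec:closure}}

\subsection{Analytic estimates (preparation for Proposition~\ref{prop:gate})}
\label{app:estimates}

\begin{lemma}[Derivatives of the activation]
\label{lem:derivatives}
Let $\mu\in\cP_\sigma$, $\lambda=\lambda_{\mu,\theta}$, $s\in\R$ and $\sigma_s=3\sigma(1+\sigma|s|)$. Then $\lambda$ extends holomorphically to a neighborhood of the disc $|u-s|\le1/(16\sigma_s)$. On this disc, $|\lambda^{(j)}(u)|\le j!\,(16\sigma_s)^j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The law $\mu_s\propto e^{s\theta^\top x}\mu$ lies in $\cP_{\sigma_s}$ by Lemma~\ref{lem:tilt}. For complex $|w|\le1/(8\sigma_s)$, convexity and the inequality $y\le y^2+1/4$ give
\[
\Big|\int e^{w\theta^\top x}\dd\mu_s-1\Big|
\le\frac18\int\big(e^{\|x\|/\sigma_s}-1\big)\dd\mu_s\le\frac{2e^{1/4}-1}8<\frac12 .
\]
So $\lambda(s+w)-\lambda(s)=\log\int e^{w\theta^\top x}\dd\mu_s$ is holomorphic and bounded by $1$ for these $w$. Apply Cauchy's estimate on discs of radius $1/(16\sigma_s)$.
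\end{proof}

\begin{lemma}[Decay of the kernels]
\label{lem:kernels}
Each $\psi_r$ is entire. There is an absolute constant $C$ such that $|\psi_r(s)|\le C(r+1)^r\exp(-\tfrac34|\re s|^{2/3})$ whenever $|\im s|\le1$.
\end{lemma}

\begin{proof}
The Gaussian factor makes $\psi_r$ entire. Since $\psi_r(-s)=(-1)^r\psi_r(s)$, we may assume $x=\re s\ge0$. Rotate the two half-lines of integration to $\omega=ue^{i\pi/6}$ and $\omega=ue^{5i\pi/6}$, with $u>0$. In the sectors swept out, $\re\omega^{2}\ge|\omega|^{2}/2$ and $\re\omega^{-2}\ge|\omega|^{-2}/2$, so the arcs at $0$ and at infinity contribute nothing. Thus
\[
|\psi_r(s)|\le2\int_0^\infty e^{u-u^2/2}\,\big(u^{-r}e^{-u^{-2}/4}\big)\,e^{-u^{-2}/4-ux/2}\,\dd u .
\]
The factor in parentheses is at most $(2r/e)^{r/2}\le(r+1)^r$. The inequality between arithmetic and geometric means gives $u^{-2}/4+ux/4+ux/4\ge\frac34x^{2/3}$.
\end{proof}

\subsection{Gates and gated polynomials (proof of Proposition~\ref{prop:gate})}
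\label{app:gate}

By Lemmas~\ref{lem:derivatives} and~\ref{lem:kernels}, the integrals \eqref{eq:gate} converge and integration by parts has no boundary terms. Since $\psi_r=-\psi'_{r+1}$, they do not depend on $r$.

\begin{proof}[Proof of (i)]
Continuity follows from the case $r=0$ by dominated convergence. If $\mu$ is Gaussian, then $\lambda'''_{\mu,\theta}=0$, and the case $r=2$ shows that all gates vanish. For the converse we use the following fact.
\begin{equation}
\label{eq:liouville}
\text{If $g$ is continuous, $|g(s)|\le C(1+|s|)$ and $g*\psi_0=0$, then $g$ is affine.}
\end{equation}
Indeed, the Fourier transform of $\psi_0$ vanishes only at the origin. So the tempered distribution $\widehat g$ is supported at the origin, and $g$ is a polynomial, of degree at most one by its growth.

Since $\psi_0$ is even, $c_{\theta,t}(\mu)=(\lambda'_{\mu,\theta}*\psi_0)(t)$. If all gates vanish, \eqref{eq:liouville} and Lemma~\ref{lem:derivatives} show that every $\lambda_{\mu,\theta}$ is a polynomial of degree at most two. All one-dimensional projections of $\mu$ are then Gaussian, and so is $\mu$.
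\end{proof}

\begin{proof}[Proof of (ii)]
Write $\lambda=\lambda_{\mu,\theta}$ and $A=r+2+\log(1/\eps)$. All bounds below are uniform in $\mu\in\cP_\sigma$.

\medskip\noindent\textbf{Step 1: discretizing the gate.}
Let $I(u)=\lambda^{(r+1)}(t+u)\psi_r(u)$. By Lemmas~\ref{lem:derivatives} and~\ref{lem:kernels}, there is $C_0=C_0(\sigma,t)\geq1$ such that $I$ is holomorphic on the disc of radius $\delta_s=1/(C_0(1+|s|))$ around each real $s$. On this disc,
\[
|I|\le(r+1)!\,\big(C(1+|s|)\big)^{r+1}(r+1)^r\,e^{-\frac34|s|^{2/3}}\le e^{CA^2}e^{-\frac12|s|^{2/3}} .
\]
For $S=C_1A^3$ with $C_1$ large, the integral of $|I|$ outside $[-S,S]$ is at most $\eps/2$. Cut $[-S,S]$ into $O(S^2)$ intervals of half-length at most $\delta_S/2$. On each, $I$ is within $2e^{CA^2}4^{-p}$ of its Taylor polynomial of degree $2p-1$ at the midpoint. The $p$-point Gauss--Legendre rule has positive weights and integrates this polynomial exactly. The total quadrature error is therefore at most $8Se^{CA^2}4^{-p}$, which is below $\eps/2$ for some $p=O(A^2)$. We obtain $O(A^8)$ nodes $s_j$ and weights $w_j$, independent of $\mu$, such that
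\begin{equation}
\label{eq:quadrature}
\widetilde c(\mu)=\sum_jw_j\,\lambda^{(r+1)}_{\mu,\theta}(s_j)
\qquad\text{satisfies}\qquad|\widetilde c-c|\le\eps\ \text{ on }\cP_\sigma .
\end{equation}

\noindent\textbf{Step 2: one monomial.}
Let $y\in\cS_\ell$, $s\in\R$ and $\eta\in(0,1]$. For each $i$, the map $\lambda'(s+i\eta y)$ is the head $\Att(s+i\eta y,\theta^\top z,\theta^\top z)$. We have
\[
\eta^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri\lambda'(s+i\eta y)
=y^r\int_{[0,1]^r}\lambda^{(r+1)}\big(s+\eta y(u_1+\dots+u_r)\big)\dd u .
\]
By the bound on $\lambda^{(r+2)}$ and the linear growth of $y$, this differs from $\lambda^{(r+1)}(s)y^r$ by at most $C'\eta(1+\|z\|)^{2r+3}$, with $C'$ independent of $\eta$, $\mu$ and $z$. So $\lambda^{(r+1)}(s)y^r$ is a limit in $\cC(\cP_\sigma)$ of combinations of $r+1$ heads.

\medskip\noindent\textbf{Step 3: a polynomial.}
The $r$-th powers of affine forms span the polynomials of degree at most $r$ in $n$ variables, a space of dimension at most $(r+1)^n$. Hence $P(q)=\sum_ia_iy_i^r$ with at most $(r+1)^n$ terms, each $y_i$ being affine in $q$. Apply Step 2 to each term of
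\[
\widetilde c\,P(q)=\sum_{i,j}a_iw_j\,\lambda^{(r+1)}(s_j)\,y_i^r .
\]
This gives the head count. Finally, $P(q)\in\cC(\cP_\sigma)$ by Lemma~\ref{lem:regular}, so $\widetilde c\,P(q)\to c\,P(q)$ as $\eps\to0$.
\end{proof}

\subsection{The closure (proof of Theorem~\ref{thm:closure})}
\label{app:closure}

\begin{proof}
Multiplication by $e^{-\|z\|}$ identifies $\cC(\cK)$ with $C_0(\cK\times\R^d)$. Its dual therefore consists of the signed measures $\rho$ on $\cK\times\R^d$ with $\int e^{\|z\|}\dd|\rho|<\infty$. For such a $\rho$ and any $a\in C(\cK)$,
\begin{equation}
\label{eq:moments}
\int a(\mu)z^\beta\,\dd\rho=0\ \text{ for all }\beta\in\mathbb N^d
\quad\Longrightarrow\quad
\int a(\mu)\varphi(z)\,\dd\rho=0\ \text{ for all }\varphi\in C_c(\R^d).
\end{equation}
Indeed, the $z$-marginal of $a\rho$ has an exponential moment. Its Fourier transform is then real-analytic on $\R^d$ with zero Taylor series at the origin, so the marginal is zero.

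Both spaces on the right-hand sides in the theorem are closed, as sums of a closed subspace and a finite-dimensional one.

\medskip\noindent\textbf{Depth $\ell\ge2$.}
We first show that $\cI(\cK)\subset\overline{\cS_2}$. Let $\rho$ annihilate $\cS_2$. The functions $\mu\mapsto\partial_i\Lambda_\mu(t)$ are heads with a constant query, so they belong to $\cS_1$. They separate the points of $\cK$, because $\Lambda_\mu(0)=0$ and $\Lambda_\mu$ determines $\mu$. By the Stone--Weierstrass theorem, the unital algebra they generate is dense in $C(\cK)$.

Let $c$ be a gate. Proposition~\ref{prop:gate}(ii) gives
\[
\int c(\mu)\,a(\mu)\,z^\beta\,\dd\rho=0
\]
for every $\beta$ and every $a$ in this algebra, hence for every $a\in C(\cK)$. By \eqref{eq:moments}, $c\rho$ annihilates all products $a(\mu)\varphi(z)$, so $c\rho=0$. The support of $\rho$ thus lies in the zero set of every gate. By Proposition~\ref{prop:gate}(i), it lies in $(\cK\cap\cG)\times\R^d$. So $\rho$ annihilates $\cI(\cK)$, and the Hahn--Banach theorem gives $\cI(\cK)\subset\overline{\cS_2}\subset\overline{\cS_\ell}$.

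By Proposition~\ref{prop:linear}, a network and its twin differ by an element of $\cI(\cK)$. Hence $\cS_\ell\subset\cL_\ell+\cI(\cK)$ and $\cL_\ell\subset\cS_\ell+\cI(\cK)\subset\overline{\cS_\ell}$. This proves the equality.

\medskip\noindent\textbf{Depth one.}
A first-layer head and its twin differ by a map of the form $w^\top\nabla\Lambda_\mu^\circ(Uz+b)$. The map $(\mu,t)\mapsto\nabla\Lambda^\circ_\mu(t)$ is uniformly continuous on compact sets and grows at most linearly in $t$. Difference quotients show that $\varphi(z)\partial_i\Lambda_\mu^\circ(t)\in\cI_1(\cK)$. A cutoff and a fine partition of unity in $z$ then give $w^\top\nabla\Lambda_\mu^\circ(Uz+b)\in\cI_1(\cK)$.

As above, it remains to show that $\cI_1(\cK)\subset\overline{\cS_1}$. Let $\rho$ annihilate $\cS_1$. By Proposition~\ref{prop:gate}(ii) with $\ell=0$ and by \eqref{eq:moments}, it annihilates every $c_{\theta,t}(\mu)\varphi(z)$. Fix $\theta$ and $\varphi$, and put
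\[
g(s)=\int\varphi(z)\,\Lambda^\circ_\mu(s\theta)\,\dd\rho .
\]
By Lemma~\ref{lem:derivatives}, $g$ is smooth and $g'$ grows at most linearly. Since $\psi_0=\psi_2''$ integrates affine functions to zero, Fubini's theorem gives $(g'*\psi_0)(t)=\int c_{\theta,t}\,\varphi\,\dd\rho=0$. By \eqref{eq:liouville}, $g$ is a polynomial of degree at most two. As $g(0)=g'(0)=g''(0)=0$, it vanishes. So $\rho$ annihilates $\cI_1(\cK)$, and the Hahn--Banach theorem applies again.
\end{proof}

\subsection{Reduction to Gaussian prompts (proof of Theorem~\ref{thm:transfer})}
\label{app:transfer}

\begin{proof}
In both parts, the inequality $\ge$ follows by restricting to Gaussian prompts and replacing $F$ by its twin. The errors on the left are continuous in $F$ for the norm of $\cC$. For the reverse inequalities we may therefore take $F$ in $\overline{\cS_\ell}$. Fix $G\in\cL_\ell$.

(i) The function $e(\mu)=\|G[\mu]-F^\star[\mu]\|^2_{L^2(\mu)}$ is continuous by \eqref{eq:ui}. Let $e_0=\sup_{\cK\cap\cG}e$. For $\eta>0$, define
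\[
\chi(\mu)=\min\big\{1,(e_0+\eta-e(\mu))_+/\eta\big\},\qquad F=F^\star+\chi\,(G-F^\star).
\]
On Gaussian prompts $\chi=1$ and $F=G$, so $F\in\overline{\cS_\ell}$ by Theorem~\ref{thm:closure}. Its error at $\mu$ is $\chi(\mu)^2e(\mu)\le e_0+\eta$. Let $\eta\to0$.

(ii) Take $\cK=\cP_\sigma$. The set $(\cK\setminus\cG)\times\R^d$ is open by Proposition~\ref{prop:gate}(i), so it is locally compact and second countable. Continuous functions with compact support in it are thus dense in $L^2$ of any finite Borel measure on it. Extended by zero, they belong to $\cI(\cK)$. So there are $F_n\in\cI(\cK)$ with
\[
F_n[\mu](Z)\longrightarrow\mathbf 1_{\mu\notin\cG}\,\big(Y^\star-G[\mu](Z)\big)\quad\text{in }L^2 .
\]
The maps $G+F_n$ lie in $\overline{\cS_\ell}$, and their errors tend to $\E[\mathbf 1_{\mu\in\cG}\|G[\mu](Z)-Y^\star\|^2]$.
\end{proof}

\section{Proofs for Section~\ref{sec:denoising}}

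\subsection{Two translated tasks (proof of Proposition~\ref{prop:one})}
\label{app:one}

\begin{proof}
Put $a=m_1-m_2$. Since $\nabla\Lambda_{\mu_{\nu'}}=\nabla\Lambda_{\mu_\nu}+a$, the difference $F[\mu_{\nu'}]-F[\mu_\nu]$ is a constant vector for every $F\in\cS_1$. The difference between the targets is
\[
\Delta(z)=f^\star_{\nu'}(z)-f_\nu^\star(z)=a+f^\star_\nu(z-a)-f_\nu^\star(z).
\]
Conditioning on the component shows that $f_\nu^\star(z)$ is an affine map plus $\frac{\xi^2}{\gamma^2+\xi^2}\beta_1(z)\,a$. Here the posterior weight $\beta_1$ is an increasing logistic function of $a^\top z$. The quantity $\beta_1(z-a)-\beta_1(z)$ is negative and tends to zero as $a^\top z\to\infty$, so $\Delta$ is not constant. With $p,p'>0$ the two noisy densities, every $F\in\cS_1$ therefore satisfies
\[
\cE(F,\nu)+\cE(F,\nu')\ge\frac12\min_{b\in\R^d}\int\|\Delta(z)-b\|^2\min\{p(z),p'(z)\}\,\dd z>0 .\qedhere
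\]
\end{proof}

\subsection{The minimax value (proof of Theorem~\ref{thm:minimax}, infinite prompts)}
\label{app:minimax}

We need a weighted Chebyshev problem of a classical type \citep[see][]{achieser1956}, whose solution we include.

\begin{lemma}
\label{lem:chebyshev}
Let $0<s_-\le s_+$, $\kappa=(s_+-s_-)/(s_++s_-)$ and $N\ge1$. Then
\[
\min_{\deg p\le N}\ \max_{y\in[s_-^2,s_+^2]}\frac{(1-yp(y))^2}{y}=\Big(\frac1{s_-}-\frac1{s_+}\Big)^2\kappa^{2N}.
\]
\end{lemma}

\begin{proof}
If $s_-=s_+$, take $p=s_+^{-2}$. Otherwise put $\alpha=(s_++s_-)/2$, $\beta=(s_+-s_-)/2$ and
\[
y=(\alpha+\beta w)(\alpha+\beta/w),\qquad
Q(y)=\tfrac12\big[w^{N+1}(\alpha+\beta/w)+w^{-N-1}(\alpha+\beta w)\big].
\]
By symmetry under $w\mapsto1/w$, $Q$ is a real polynomial of degree $N+1$ in $y$. As $w$ runs along the upper unit semicircle, $y$ decreases from $s_+^2$ to $s_-^2$, and $Q(y)=\sqrt y\cos\vartheta$, where $\vartheta$ is the argument of $w^{N+1}(\alpha+\beta/w)$. Since $\alpha>\beta$, this argument moves continuously from $0$ to $(N+1)\pi$. So $Q(y)/\sqrt y$ is bounded by $1$ in absolute value and equals $\pm1$ alternately at $N+2$ points. Taking $w=-\kappa$ gives $y=0$ and
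\[
|Q(0)|=\tfrac12\kappa^{-N-1}\alpha(1-\kappa^2)=\kappa^{-N}\frac{s_-s_+}{s_+-s_-}.
\]
The choice $1-yp(y)=Q(y)/Q(0)$ attains the stated value. If some $p$ did strictly better, then $Q(y)/Q(0)-(1-yp(y))$ would alternate strictly in sign at the $N+2$ points. It also vanishes at $0$. It would thus be a nonzero polynomial of degree at most $N+1$ with $N+2$ zeros, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax} for $\cE$]
\textbf{Step 1: reduction to Gaussians.}
By \eqref{eq:class} and Chernoff's bound, $\cV$ and $\{\mu_\nu:\nu\in\cV\}$ lie in a common $\cP_\sigma$. The set $\cV$ is closed by \eqref{eq:ui}, hence compact. The map $\nu\mapsto\mu_\nu$ is continuous and injective, so it is a homeomorphism onto its image. With $w_z(x)=e^{-\|x-z\|^2/(2\xi^2)}$, we have
\[
f_\nu^\star(z)=\frac{\int x\,w_z(x)\,\dd\nu(x)}{\int w_z(x)\,\dd\nu(x)},
\]
which is continuous in $(\nu,z)$. Since $w_z(x)$ is a decreasing function of $\|x-z\|$, these two quantities have nonpositive covariance under $\nu$. Hence $\|f^\star_\nu(z)-z\|\le\int\|x-z\|\dd\nu\le\sigma+\|z\|$.

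Thus $F^\star[\mu_\nu]=f_\nu^\star$ belongs to $\cC(\cK)$ for $\cK=\{\mu_\nu:\nu\in\overline{\cV_0}\}$. The risk $\cE(F,\cdot)$ is continuous, so its suprema over $\cV_0$ and $\overline{\cV_0}$ agree. Theorem~\ref{thm:transfer}(i) now applies. If $\mu_\nu=\cN(m,\Sigma)$, then $\Lambda_\nu$ is quadratic, so $\nu$ is Gaussian. Letting $\|t\|\to\infty$ in \eqref{eq:class}, and conditioning Gaussians, we get
\[
s_-^2I_d\preceq\Sigma\preceq s_+^2I_d,\qquad f_\nu^\star(z)=z-\xi^2\Sigma^{-1}(z-m).
\]
On $\cK$ we also have $m=0$.

\medskip\noindent\textbf{Step 2: upper bound.}
For $\deg p\le N_\ell$, the map $G[\mu](z)=z-\xi^2p(\Sigma)z$ belongs to $\cL_\ell$. Its error on $\cN(0,\Sigma)$ is
\[
\xi^4\sum_{i=1}^d\frac{(1-y_ip(y_i))^2}{y_i},
\]
where the $y_i$ are the eigenvalues of $\Sigma$. Lemma~\ref{lem:chebyshev} and $2N_\ell=3^\ell-1$ give the inequality $\le$ in \eqref{eq:minimax}.

\medskip\noindent\textbf{Step 3: lower bound.}
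Let $G\in\cL_\ell$ and $y\in[s_-^2,s_+^2]$. The prompt $\cN(0,yI_d)$ belongs to $\cK$. On it, $G$ equals $A(y)z+a_0(y)$, with $A$ a matrix polynomial of degree at most $N_\ell$. Put $p=(1-\tr A/d)/\xi^2$. The error is at least
\[
y\,\big\|A(y)-(1-\xi^2/y)I_d\big\|_F^2\ \ge\ d\,y\,\Big(\frac{\tr A(y)}d-1+\frac{\xi^2}y\Big)^2=d\,\xi^4\,\frac{(1-yp(y))^2}y .
\]
Lemma~\ref{lem:chebyshev} gives the inequality $\ge$.

\medskip\noindent\textbf{Step 4: noncentered laws.}
The lower bound passes to the larger class $\cV$. For the upper bound, apply Step 1 to $\cV$ and take $G[\mu](z)=z-\xi^2p(\Sigma)(z-m)$. This map belongs to $\cL_\ell$ when $\deg p\le N_\ell-1$, and its error is as in Step 2.
\end{proof}

\subsection{Long finite prompts (completion of Theorem~\ref{thm:minimax})}
\label{app:finite}

Let $\mu\in\cP_\sigma$ and $\Omega_L=\{\widehat\mu_L\in\cP_{2\sigma}\}$. Under $\mu$, the variable $e^{\|x\|^2/(4\sigma^2)}$ has mean at most $2^{1/4}$ and second moment at most $2^{1/2}$. Chebyshev's inequality gives
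\begin{equation}
\label{eq:good}
\mathbb P(\Omega_L^c)\le3/L .
\end{equation}
By the triangle inequality in $L^2$, the next lemma implies that $\sup_{\nu\in\cV}|\cE_L(F,\nu)-\cE(F,\nu)|\to0$ for each network $F$. This proves the last claim of Theorem~\ref{thm:minimax}.

\begin{lemma}
For every $F\in\cS_\ell$, we have $\sup_{\mu\in\cP_\sigma}\E\|F[\widehat\mu_L]-F[\mu]\|^2_{L^2(\mu)}\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Let $\Delta(\mu',\mu)=\|F[\mu']-F[\mu]\|^2_{L^2(\mu)}$. Metrize $\cP_{2\sigma}$ by $\sum_{j\ge1}2^{-j}|\int\varphi_j\,\dd(\mu'-\mu)|$, where the $\varphi_j$ are continuous, bounded by $1$, and separate measures. The expected distance from $\widehat\mu_L$ to $\mu$ is at most $L^{-1/2}$. The function $\Delta$ is bounded and uniformly continuous on $\cP_{2\sigma}\times\cP_\sigma$, and it vanishes on the diagonal. Hence $\E[\mathbf 1_{\Omega_L}\Delta(\widehat\mu_L,\mu)]\to0$ uniformly in $\mu$.

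For the complement, let $W=\int e^{\|x\|^2/\sigma^2}\dd\widehat\mu_L$ and $\widehat\sigma^2=\sigma^2\max\{1,\log_2W\}$. Jensen's inequality gives $\widehat\mu_L\in\cP_{\widehat\sigma}$. Since $\E W\le2$, each moment of $\widehat\sigma$ is bounded uniformly in $L$ and $\mu$. Lemma~\ref{lem:regular} gives $\Delta(\widehat\mu_L,\mu)\le C\widehat\sigma^{2p}$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, $\E[\mathbf 1_{\Omega_L^c}\Delta(\widehat\mu_L,\mu)]\le CL^{-1/2}$.
\end{proof}

\subsection{An efficient two-layer denoiser (proof of Theorem~\ref{thm:efficient})}
\label{app:efficient}

We use the following form of the Bernstein--Walsh theorem in several variables \citep{siciak1962,baouendi1974}. \emph{If $g$ is real-analytic on a neighborhood of a compact set $E\subset\R^n$, then there are $C,\kappa>0$ such that, for every $r$, some polynomial $P$ of degree at most $r$ satisfies $\sup_E|g-P|\le Ce^{-\kappa r}$.}

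\begin{proof}
\textbf{Step 1: finitely many heads identify the mixture.}
Let $\cM$ be the set of tuples $(\pi_k,m_k,S_k)_{k\le M}$, up to relabeling, with $\pi$ in the open simplex, $S_k\succ0$, and distinct pairs $(m_k,S_k)$. Relabeling acts freely, so $\cM$ is a real-analytic manifold. Setting $S_k=\Gamma_k+\xi^2I_d$, we regard $\Theta$ as a compact subset of $\cM$. For $\tau\in\cM$, let $p_\tau$ be the density of $\mu_\tau=\sum_k\pi_k\cN(m_k,S_k)$. Tweedie's formula $f_\tau^\star(z)=z+\xi^2\nabla\log p_\tau(z)$ extends the denoiser to an analytic map on $\cM\times\R^d$.

We have $e^{\Lambda_{\mu_\tau}(t)}=\sum_k\pi_ke^{Q_k(t)}$, where $Q_k(t)=m_k^\top t+\frac12t^\top S_kt$. Exponentials of distinct polynomials of degree at most two with zero constant term are linearly independent over the polynomials. Indeed, along a generic ray the nonzero coefficients remain nonzero polynomials and the exponents separate at least linearly, so one term dominates.

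This has three consequences. No $\mu_\tau$ is Gaussian, because $M\ge2$. The analytic functions $\tau\mapsto\nabla\Lambda_{\mu_\tau}(t)$, $t\in\R^d$, separate the points of $\cM$. Finally, a tangent vector that annihilates all of them also annihilates every $e^{\Lambda_{\mu_\tau}(t)}$, since $\Lambda_{\mu_\tau}(0)=0$. It then satisfies
\[
\sum_k\Big(\dot\pi_k+\pi_k\big(\dot m_k^\top t+\tfrac12t^\top\dot S_kt\big)\Big)e^{Q_k(t)}=0\qquad\text{for all }t,
\]
and so it is zero.

Let $\cM'$ be an open neighborhood of $\Theta$ with compact closure in $\cM$. Near each point of $\overline{\cM'}$, finitely many values of $t$ give an injective immersion. Cover $\overline{\cM'}$ by finitely many such open neighborhoods. The pairs of points that share none of them form a compact set off the diagonal, and finitely many further values of $t$ separate all these pairs. We obtain a finite list
\[
\phi(\mu)=\big(\nabla\Lambda_\mu(t_1),\dots,\nabla\Lambda_\mu(t_n)\big)
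\]
such that $\tau\mapsto\phi(\mu_\tau)$ is an injective immersion on $\overline{\cM'}$, hence an analytic embedding of $\cM'$. By the tubular neighborhood theorem, the normal projection onto its image is analytic on an open neighborhood $O$ of $\{\phi(\mu_\tau):\tau\in\Theta\}$. Composing it with the inverse of the embedding and with $f^\star$ gives an analytic map $g:O\times\R^d\to\R^d$ such that
\[
g(\phi(\mu_\tau),z)=f^\star_\tau(z)\qquad\text{for all }\tau\in\Theta,\ z\in\R^d .
\]

\noindent\textbf{Step 2: dividing by the gates.}
The set $\cK=\{\mu_\tau:\tau\in\Theta\}$ is a compact subset of some $\cP_\sigma$ and contains no Gaussian law. By Proposition~\ref{prop:gate}(i), there is a finite vector of gates $c=(c_1,\dots,c_J)$ that vanishes nowhere on $\cK$. Let $E_\eta$ be the closed $\eta$-neighborhood of $\{(\phi(\mu),c(\mu)):\mu\in\cK\}$. Fix $\eta\in(0,1/3)$ such that $E_{2\eta}\subset O\times(\R^J\setminus\{0\})$. The maps
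\[
g_j(y,u,z)=\frac{u_j}{\|u\|^2}\,g(y,z)
\]
are analytic near $E_{2\eta}\times\{\|z\|\le B\}$ and satisfy $\sum_ju_jg_j=g$. For $\delta\in(0,\eta]$, choose polynomial maps $P_j$ of degree at most $r\le C\log(1/\delta)$ that are within $\delta$ of $g_j$ on this compact set.

\medskip\noindent\textbf{Step 3: the network.}
Apply Proposition~\ref{prop:gate}(ii) on $\cP_{2\sigma}$. The first layer writes $\phi(\mu)$ exactly. By \eqref{eq:quadrature} with $r=0$, it also writes a vector $\widehat c(\mu)$ with $\|\widehat c-c\|\le\delta$ on $\cP_{2\sigma}$. The residual connection keeps the coordinates $1$ and $z$. The second layer outputs a map $F$ that is within $\delta$ of
\[
\sum_{j=1}^J\widetilde c_j(\mu)\,P_j\big(\phi(\mu),\widehat c(\mu),z\big)
\qquad\text{on }\cP_{2\sigma}\times\{\|z\|\le B\},
\]
where $\|\widetilde c-c\|\le\delta$ on $\cP_{2\sigma}$. The embedding holds only $1$, $z$, $\phi$, $\widehat c$ and the output, so its dimension does not depend on $\delta$. The polynomials have a fixed number of variables, so there are at most $C\log^C(1/\delta)$ heads.

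Let $\mathcal U=\{\mu\in\cP_{2\sigma}:(\phi(\mu),c(\mu))\in E_\eta\}$. For $\mu\in\mathcal U$, the point $(\phi(\mu),\widehat c(\mu))$ lies in $E_{2\eta}$, where the $g_j$ are bounded. Replacing $P_j$ by $g_j$ and $\widetilde c$ by $\widehat c$ therefore changes the last display by at most $C\delta$. Taking $\delta=\min\{\eta,\eps/C\}$ with $C$ large, we obtain
\begin{equation}
\label{eq:robust}
\|F[\mu](z)-g(\phi(\mu),z)\|\le\eps\qquad\text{for all }\mu\in\mathcal U,\ \|z\|\le B .
\end{equation}
Since $\cK\subset\mathcal U$, this proves the first claim. The set $\mathcal U$ does not depend on $\eps$.

\medskip\noindent\textbf{Step 4: finite prompts.}
Fix $\mu=\mu_\tau$. For each $t$, the vector $\nabla\Lambda_{\widehat\mu_L}(t)$ is a ratio of two empirical means, whose variances are at most $C_t/L$. On $\cP_{2\sigma}$, the numerator is bounded and the denominator is at least $e^{-2\sigma\|t\|}$. Hence
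\begin{equation}
\label{eq:sampling}
\E\big[\mathbf 1_{\Omega_L}\|\nabla\Lambda_{\widehat\mu_L}(t)-\nabla\Lambda_\mu(t)\|^2\big]\le C_t/L .
\end{equation}
By \eqref{eq:quadrature} with $r=0$, there is a map $\bar c$, linear in finitely many values of $\nabla\Lambda$ and independent of $\eps$, with $\|\bar c-c\|\le\eta/8$ on $\cP_{2\sigma}$. Define
\[
\Omega=\Omega_L\cap\big\{\|\phi(\widehat\mu_L)-\phi(\mu)\|\le\eta/2\big\}\cap\big\{\|\bar c(\widehat\mu_L)-\bar c(\mu)\|\le\eta/4\big\}.
\]
By \eqref{eq:good}, \eqref{eq:sampling} and Markov's inequality, $\mathbb P(\Omega^c)\le C/L$. On $\Omega$ we have $\|c(\widehat\mu_L)-c(\mu)\|\le\eta/2$, so $\widehat\mu_L\in\mathcal U$. The segment from $\phi(\mu)$ to $\phi(\widehat\mu_L)$ lies in a fixed compact subset of $O$, on which $g$ has bounded derivatives for $\|z\|\le B$. Thus \eqref{eq:robust} gives
\[
\sup_{\|z\|\le B}\|F[\widehat\mu_L](z)-f^\star_\tau(z)\|\le\eps+C\|\phi(\widehat\mu_L)-\phi(\mu)\|\qquad\text{on }\Omega .
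\]
Squaring and applying \eqref{eq:sampling} proves the second claim.
\end{proof}

\end{document}
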